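# Short Proofs of RoVR Stability and Efficiency via Bounded Votes and Exact Scale Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) support their robust policy optimizer RoVR-GSPO with two main theorems: finite-group stability of the reward reference and credit, and asymptotic efficiency of the reference. We give shorter proofs of both, with all constants preserved. Stability follows from one counting inequality, used at two levels, and one algebraic identity. Efficiency follows from the fact that the Gaussian population score vanishes at the true location for every scale. This removes the second-order scale expansion from the proof and the $B^{-1/4}$ scale rate from the hypotheses. The arguments also give a sharper failure probability and a credit bound in terms of the clean reward scale.

## 1 Introduction

Group-relative methods for language-model post-training score each response against other responses to the same prompt (Shao et al., 2024). A single corrupted reward can therefore affect every advantage in its group. RoVR (Li et al., 2026) limits this effect by taking a median of blockwise M-estimators, applying a composite-quantile correction, and normalizing bounded residuals about the resulting reference.

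Its two guarantees are Theorems 4.1 and 4.2 of that paper. The first is reached through a block tail estimate, a reference theorem, a perturbation proposition for the scale and credit, and a corollary joining them. The second uses a scale-orthogonality proposition, a two-variable Taylor expansion, and a rate assumption that controls the remainder. We know of no other proofs of these statements.

We prove each theorem directly, without using any intermediate result of that paper. The changes are as follows.

- We express scores as votes in $[0,1]$. A replaced observation and an arbitrary block then each cost at most one vote, and both exponential bounds in the stability theorem are instances of one lemma.
- We obtain the credit bound from an identity involving the difference of the *squared* scales. No separate scale-stability result is needed, and the resulting bound is stronger.
- We replace first-order scale orthogonality by an exact symmetry, so a consistent scale estimate suffices. We also evaluate the variance numerator as the variance of a discrete uniform variable, which removes a double integral.

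The gain is not the same in every step. The reference tail bound keeps the two-level Hoeffding mechanism of Li et al., and we only streamline it. The steps that disappear belong to the credit and efficiency arguments.

## 2 Background: From Block Centers to Bounded Credit

This section recalls the constructions of Li et al. (2026).

### 2.1 The robust reference

Fix $c>0$ and let
$$
\psi_c(u)=\frac{u}{c^2\sqrt{1+u^2/c^2}},\qquad M_c=\frac1c .
$$
This score is odd and strictly increasing, with $|\psi_c|<M_c$. Divide the observations into $B$ blocks, where block $b$ contains $x_{b1},\dots,x_{bn_b}$. Its center $\widetilde\mu_b$ is the unique zero of $u\mapsto\sum_i\psi_c(x_{bi}-u)$. Let $\widehat\mu_0$ be the median of the centers, taken as the midpoint of the middle pair when $B$ is even.

Write $\Phi$ and $\phi$ for the standard normal distribution function and density. For $1\le k\le K$, put
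$$
\tau_k=\frac{k}{K+1},\quad \Delta_k=\Phi^{-1}(\tau_k),\quad D_K=\sum_k\phi(\Delta_k),\quad W_B=\sum_b\sqrt{n_b},
$$
and let $J_0(u)=\mathbf 1\{u<0\}+\frac12\mathbf 1\{u=0\}$. The RoVR reference is
$$
\widehat\theta=\widehat\mu_0-\frac{\widehat\nu}{D_KW_B}\sum_{b=1}^B\sum_{k=1}^K\left[J_0\!\left(\widetilde\mu_b-\widehat\mu_0-\frac{\widehat\nu\Delta_k}{\sqrt{n_b}}\right)-\tau_k\right].\tag{1}
$$
Li et al. take $\widehat\nu$ to be a clipped median of blockwise sandwich scales. Here it may be any statistic with values in $(0,\nu_{\max}]$.

### 2.2 The bounded credit

Fix $\kappa,s_{\min}>0$. The map $\chi_\kappa(u)=u/\sqrt{1+u^2/\kappa^2}$ is $1$-Lipschitz and satisfies $|\chi_\kappa|\le\kappa$. When the observations are the rewards $R_1,\dots,R_G$, define
$$
z_i=\chi_\kappa(R_i-\widehat\theta),\qquad S=\Big(s_{\min}^2+\frac1G\sum_jz_j^2\Big)^{1/2},\qquad \widehat A_i=\frac{z_i}{S}.\tag{2}
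$$
In particular, $|\widehat A_i|\le\min\{\kappa/s_{\min},\sqrt G\}$. Let $z_i^\star$, $S^\star$ and $A_i^{\theta,\star}$ be the same quantities computed from the uncontaminated rewards $R^\star$ and the population reference $\theta$.

## 3 Theoretical Guarantees

We state stability first and efficiency second. The proofs are in Appendices B and C.

Fix $q<r_B:=\lceil B/2\rceil$ blocks whose contents are arbitrary. Let $\mathcal H$ be the set of the other $H=B-q$ blocks, called honest. They start with mutually independent copies $X_{bi}$ of a random variable $X$. An adversary who sees all these values may then replace up to $s_b$ of them in block $b$. If the arbitrary blocks are selected at random, independently of the clean sample, the statements hold conditionally on that selection.

Suppose that, for some $a,r_0>0$, the function $g(v)=\mathbb E\psi_c(X-v)$ satisfies
$$
g(\theta+u)\le-au,\qquad g(\theta-u)\ge au\qquad(0\le u\le r_0).
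$$
For $0<t\le r_0$, set
$$
p_b(t)=\exp\!\left[-\frac{n_b}{2M_c^2}\Big(at-\frac{2s_bM_c}{n_b}\Big)_+^2\right],\qquad \bar p_H(t)=\frac1H\sum_{b\in\mathcal H}p_b(t),\qquad \eta_q=\frac{r_B-q}{H},
$$
$$
\beta_H(t)=\min\big\{1,\,2e^{-2H(\eta_q-\bar p_H(t))^2}\big\},\qquad \widehat C_B=|\widehat\theta-\widehat\mu_0|,\qquad C_B=\frac{\nu_{\max}BK}{2D_KW_B}.
$$

**Theorem 3.1 (Reference and credit stability; Li et al., Theorem 4.1).** *Assume $\bar p_H(t)<\eta_q$. Then $\widehat C_B\le C_B$ and*
$$
\mathbb P\big(|\widehat\theta-\theta|>t+C_B\big)\le\mathbb P\big(|\widehat\theta-\theta|>t+\widehat C_B\big)\le\beta_H(t).\tag{3}
$$
*Assume also that $R_i\ne R_i^\star$ for at most $r$ indices, and put*
$$
e_\theta=t+C_B,\qquad e_{R,i}=|R_i-R_i^\star|,\qquad \bar e_s=\frac{r\kappa^2/G+2\kappa e_\theta}{2s_{\min}}.
$$
*Then, outside one event of probability at most $\beta_H(t)$, every $i$ satisfies*
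$$
|\widehat A_i-A_i^{\theta,\star}|\le\frac{\min\{e_{R,i}+e_\theta,2\kappa\}}{s_{\min}}+\frac{\kappa\bar e_s}{s_{\min}^2}.\tag{4}
$$

The proof passes through two stronger bounds. First, $\beta_H(t)$ can be replaced by $\min\{1,2e^{-Hd(\eta_q,\bar p_H(t))}\}$, where
$$
d(\eta,p)=\eta\log\frac\eta p+(1-\eta)\log\frac{1-\eta}{1-p}.
$$
For example, when $B=4$ and $q=1$, we have $\beta_H(t)=1$ for all block sizes, whereas the sharper bound tends to zero with $\bar p_H(t)$. Second, (4) is a weakening of
$$
|\widehat A_i-A_i^{\theta,\star}|\le\frac{\min\{e_{R,i}+e_\theta,2\kappa\}}{S^\star}+|\widehat A_i|\,\frac{r\kappa^2/G+2\kappa e_\theta}{S^\star(S+S^\star)}.\tag{5}
$$
As $s_{\min}\to0$, the right side of (4) grows like $s_{\min}^{-3}$. That of (5) stays bounded unless every clean reward equals $\theta$.

For efficiency, fix $K$, take equal blocks of size $n$, and let $(B,n)\to\infty$. For each $(B,n)$, suppose that $q_B=o(\sqrt B)$ blocks are arbitrary and that the honest centers are independent and identically distributed. Let $\theta_\rho$ be the zero of $g$, and assume
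$$
\nu^2=\frac{\mathbb E\psi_c^2(X-\theta_\rho)}{\{\mathbb E\psi_c'(X-\theta_\rho)\}^2}\in(0,\infty).
$$
Standardize by
$$
Z_b=\frac{\sqrt n(\widetilde\mu_b-\theta_\rho)}{\nu},\qquad t_0=\frac{\sqrt n(\widehat\mu_0-\theta_\rho)}{\nu},\qquad \widehat s=\frac{\widehat\nu}{\nu}.
$$
Put $\xi_b(t,s)=\sum_k[J_0(Z_b-t-s\Delta_k)-\tau_k]$, and let $M_n(t,s)$ be its mean for an honest block. Define
$$
M_\Phi(t,s)=\sum_k[\Phi(t+s\Delta_k)-\tau_k],\qquad \mathbb U(t,s)=\frac1B\sum_{b\in\mathcal H}[\xi_b(t,s)-M_n(t,s)].
$$

**Assumption 3.2.** There is a deterministic sequence $\varrho_B\to0$ for which the following conditions hold. The suprema run over $|t|\le C/\sqrt B$ and $|s-1|\le\varrho_B$, for each fixed $C$.

- (T1) $t_0=O_{\mathbb P}(B^{-1/2})$.
- (T2) $\mathbb P(|\widehat s-1|\le\varrho_B)\to1$.
- (T3) $\sup|M_n(t,s)-M_\Phi(t,s)|=o(B^{-1/2})$.
- (T4) $\sup|\mathbb U(t,s)-\mathbb U(0,1)|=o_{\mathbb P}(B^{-1/2})$.
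- (T5) For honest $b$, $\operatorname{Cov}\big(J_0(Z_b-\Delta_k),J_0(Z_b-\Delta_\ell)\big)\to\min(\tau_k,\tau_\ell)-\tau_k\tau_\ell$.

Li et al. impose these conditions with the stronger requirement $\varrho_B=o(B^{-1/4})$. The next statement therefore contains their Theorem 4.2.

**Theorem 3.3 (Outer efficiency with a consistent scale).** *Under Assumption 3.2, $\sqrt{Bn}\,(\widehat\theta-\theta_\rho)\xrightarrow{d}\mathcal N(0,\nu^2V_K)$, where*
$$
V_K:=\frac{\sum_{k,\ell}[\min(\tau_k,\tau_\ell)-\tau_k\tau_\ell]}{D_K^2}=\frac{K(K+2)}{12D_K^2}.
$$
*Moreover, $V_K\to\pi/3$ as $K\to\infty$.*

As in the original theorem, normal approximation and equicontinuity are hypotheses. They must hold on the neighborhood that contains the chosen scale estimate.

## 4 Conclusion

RoVR's finite-group guarantee reduces to counting bounded votes and subtracting two normalized residuals. Its efficiency guarantee reduces to a cancellation of the initializer, and the symmetry of the quantile grid makes that cancellation work for any consistent scale. Both theorems follow with their original constants.

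## A Related Work

The estimator and both theorems are due to Li et al. (2026), the closest earlier work. We also follow them in dominating contaminated block events by clean ones, and in splitting the composite score into its mean and a fluctuation.

**Medians and M-estimators.** Locating a monotone M-estimator through the sign of its score at a fixed point goes back to Huber (1964). Catoni (2012) uses this device for finite-sample bounds. Majority counting is the standard median-of-means argument (Nemirovsky and Yudin, 1983); see Minsker and Strawn (2017) for general block estimators and Laforgue et al. (2021) for corrupted blocks. Lemma B.1 is Theorem 1 of Hoeffding (1963). Its proof below is his, with the optimal exponential parameter substituted in advance.

**Composite quantiles.** The efficiency $3/\pi$ appears in Zou and Yuan (2008). Tu et al. (2021) introduced the one-step correction, noted its boundedness, and derived $V_K$ and its limit for block means. They also wrote the correction as a rank count to speed up computation. We use that count to evaluate the variance.

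**Preliminary scale estimates.** It is classical that an odd score and a symmetric error law make a location estimator asymptotically insensitive to a consistent scale estimate (Bickel, 1975; Huber, 1981). Appendix C applies this principle to the Gaussian limit of the block centers.

## B Proofs for Reference and Credit Stability

This appendix proves Theorem 3.1. We include the proof of the one concentration inequality it needs.

### B.1 Bounded votes

**Lemma B.1 (Hoeffding).** *Let $0<p<\eta\le1$. Let $Y_1,\dots,Y_n\in[0,1]$ be independent, with $\sum_i\mathbb EY_i\le np$. Then*
$$
\mathbb P\Big(\sum_iY_i\ge n\eta\Big)\le e^{-nd(\eta,p)}\le e^{-2n(\eta-p)^2}.
$$

*Proof.* Put $u=\eta/p$, $v=(1-\eta)/(1-p)<u$, and $L=\prod_i\{uY_i+v(1-Y_i)\}$. Independence and the arithmetic–geometric mean inequality give $\mathbb EL\le\{up+v(1-p)\}^n=1$. On the event in question, the weighted form of that inequality gives
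$$
L\ge\prod_iu^{Y_i}v^{1-Y_i}\ge(u^\eta v^{1-\eta})^n=e^{nd(\eta,p)},
$$
with $0^0=1$. Apply Markov's inequality, and note that $d(\eta,p)=\int_p^\eta\frac{\eta-x}{x(1-x)}\,dx\ge2(\eta-p)^2$. ∎

### B.2 Reference tail and credit identity

*Proof of Theorem 3.1.* Define a vote for each clean observation and each honest block:
$$
Y_{bi}=\frac{1+c\,\psi_c(X_{bi}-\theta-t)}2\in(0,1),\qquad I_b=\mathbf 1\Big\{\sum_iY_{bi}\ge\frac{n_b}2-s_b\Big\}.
$$
If $\widetilde\mu_b>\theta+t$, the votes computed from the observed block total more than $n_b/2$. Each replacement changes that total by at most one, so $I_b=1$. If $\widehat\mu_0>\theta+t$, at least $r_B$ centers exceed $\theta+t$, so $\sum_{b\in\mathcal H}I_b\ge r_B-q=H\eta_q$.

We have $\mathbb EY_{bi}\le(1-cat)/2$. Lemma B.1 with $p=(1-cat)/2$ and $\eta=\frac12-s_b/n_b$ gives $\mathbb EI_b\le p_b(t)$; if $\eta\le p$, this holds because $p_b(t)=1$. The $I_b$ depend on disjoint sets of clean observations, so the lemma applies to them too:
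$$
\mathbb P(\widehat\mu_0>\theta+t)\le e^{-Hd(\eta_q,\bar p_H(t))}\le e^{-2H(\eta_q-\bar p_H(t))^2}.
$$
Reflecting the data about $\theta$ gives the same bound for the lower tail. Thus $E=\{|\widehat\mu_0-\theta|\le t\}$ has probability at least $1-\beta_H(t)$.

Each inner sum in (1) lies in $[-K/2,K/2]$, because $0\le J_0\le1$ and $\sum_k\tau_k=K/2$. Hence $\widehat C_B\le C_B$. On $E$ we get $|\widehat\theta-\theta|\le t+\widehat C_B\le e_\theta$, which proves (3).

For the credit, (2) gives the identity
$$
\widehat A_i-A_i^{\theta,\star}=\frac{z_i-z_i^\star}{S^\star}+\frac{\widehat A_i}{S^\star(S+S^\star)}\cdot\frac1G\sum_j\big\{(z_j^\star)^2-z_j^2\big\},
$$
since the last average equals $(S^\star-S)(S^\star+S)$. On $E$, we have $|z_j-z_j^\star|\le\min\{e_{R,j}+e_\theta,2\kappa\}$ for all $j$. The $j$th summand has absolute value at most $\kappa^2$ if $R_j\ne R_j^\star$, and at most $2\kappa e_\theta$ otherwise. This proves (5). Inserting $S,S^\star\ge s_{\min}$ and $|\widehat A_i|\le\kappa/s_{\min}$ gives (4). ∎

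## C Proof for Clean Efficiency

This appendix proves Theorem 3.3. Besides Slutsky's lemma, it uses the central limit theorem in the following form. Suppose each row of a triangular array consists of $m\to\infty$ centered, independent, identically distributed variables, bounded by a fixed constant, whose variance tends to $\sigma^2>0$. Then the row sum divided by $\sqrt m$ converges in law to $\mathcal N(0,\sigma^2)$.

*Proof of Theorem 3.3.* Let $V$ be uniform on $(0,1)$. The numerator of $V_K$ is the variance of $\sum_k\mathbf 1\{V\le\tau_k\}$. This count is uniform on $\{0,\dots,K\}$, so its variance is $K(K+2)/12$. Since $|\xi_b|\le K/2$ and $|\mathcal H|/B\to1$, (T5) and the central limit theorem give
$$
\sqrt B\,\mathbb U(0,1)\xrightarrow{d}\mathcal N\big(0,K(K+2)/12\big).\tag{6}
$$

The relations $\Delta_{K+1-k}=-\Delta_k$ and $\Phi(x)+\Phi(-x)=1$ show that
$$
M_\Phi(0,s)=0\quad\text{for every }s.
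$$
Moreover, $\partial_tM_\Phi$ is continuous and equals $D_K$ at $(0,1)$. As $(t_0,\widehat s)\to(0,1)$ in probability, the mean value theorem in $t$ alone gives $M_\Phi(t_0,\widehat s)=t_0\{D_K+o_{\mathbb P}(1)\}$.

Let $\widehat M=B^{-1}\sum_{b=1}^B\xi_b(t_0,\widehat s)$. It differs from $M_n(t_0,\widehat s)+\mathbb U(t_0,\widehat s)$ by at most $Kq_B/B=o(B^{-1/2})$. Conditions (T1)–(T4) therefore yield
$$
\widehat M=D_Kt_0+\mathbb U(0,1)+o_{\mathbb P}(B^{-1/2}).
$$
The right side is $O_{\mathbb P}(B^{-1/2})$, so the same expansion holds for $\widehat s\widehat M$. The initializer now cancels in (1):
$$
\frac{\sqrt{Bn}}{\nu}(\widehat\theta-\theta_\rho)=\sqrt B\Big(t_0-\frac{\widehat s\widehat M}{D_K}\Big)=-\frac{\sqrt B\,\mathbb U(0,1)}{D_K}+o_{\mathbb P}(1).
$$
Together with (6), this proves the normal limit.

Finally, $D_K/(K+1)$ is a Riemann sum for the bounded continuous function $\phi\circ\Phi^{-1}$ on $(0,1)$. It converges to $\int_{\mathbb R}\phi^2=1/(2\sqrt\pi)$, and hence $V_K\to4\pi/12=\pi/3$. ∎
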